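\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tO}{\widetilde O_*}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\ELBO}{ELBO}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{\bf Variational Bernstein--von Mises theorem with parameter dimension proportional to the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

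\begin{document}
\maketitle

\begin{abstract}
We study the Gaussian mean-field variational Bayes (VB) posterior in smooth latent variable models with $p$ parameters and $n$ observations. For any $k$ linear functionals of the parameter, the VB marginal is within squared total variation distance $O(kp/n)$ of a normal law centered at the normalized score plus a deterministic shift. The same bound holds in Kullback--Leibler divergence, where its order is optimal. When $p$ is proportional to $n$, the VB marginal is within total variation distance $k^{3/2}/\sqrt n$, up to logarithms, of a normal law with deterministic covariance and normally distributed center. These results strengthen a theorem of Yan, Xu and Wang, whose normal approximation needs $p^3=o(n)$, and correct its limiting covariance. We verify all conditions for multivariate Gaussian mixtures with overlapping components.
\end{abstract}

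\section{Introduction}

Variational Bayes (VB) replaces a posterior distribution by its best approximation in a tractable family \citep{Blei}. It is used mainly when there are many parameters, yet the reported output is usually the distribution of a few coordinates or contrasts. We ask how large the model can be while such marginals still obey a Bernstein--von Mises theorem.

In fixed dimension, the asymptotic normality of VB posteriors was studied by \citet{WB}. \citet{HY} gave a finite-sample normal approximation whose precision matrix is the diagonal of the complete-data information; see also \citet{WT}. \citet{WM} analyzed variational estimators as M-estimators, a point of view that we adopt.

For increasing dimension, \citet{KR} treat Gaussian variational inference with unrestricted covariance, and \citet{Kat} treats the exact posterior, both in the range $p^2\ll n$. \citet{Sheng} give a Wasserstein bound for mean-field approximations of strongly log-concave targets. For general Z-estimators, \citet{Lin} expand a scalar functional into a linear term and an explicit bias, with a remainder that vanishes when $p^{3/2}\ll n$ up to logarithms. When $p$ is proportional to $n$, much is known for regression. We refer to \citet{EK}, \citet{Lei} and \citet{SC} for estimators, and to \citet{SS} for marginals of the exact posterior in generalized linear models. Closest to our method is \citet{Louart}, who proves a quantitative central limit theorem for regularized M-estimators with non-Gaussian designs by combining leave-one-out expansions with the method of \citet{Ch08}.

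Our starting point is Theorem 5 of \citet{YXW}, which concerns general models with local latent variables. In the well-conditioned case it bounds the VB mass outside a ball of radius $\eta$ by $O_P(p/(n\eta^2))$. It also states a squared total variation (TV) bound $O_P(\sqrt{p^3/n})$ for a normal approximation. The covariance in that approximation uses the observed-data information and must be corrected when there is missing information (Remark \ref{rem:counter}).

We work with the same class of models. The observations $x_1,\dots,x_n$, which may include covariates, are independent with common law $P$. The working model is
\[
\pi(\theta)\prod_{i=1}^n p(x_i,z_i\mid\theta),\qquad \theta\in\R^p,
\]
where $\pi$ is the prior and the $z_i$ are latent. VB maximizes the evidence lower bound (ELBO) over distributions $q(\theta)\prod_i q_i(z_i)$. As in \citet{YXW}, $q(\theta)$ is Gaussian with diagonal covariance and the $q_i$ are unrestricted. The optimal $q(\theta)$ is the VB posterior $q^*$. Under the conditions below we prove the following.
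\begin{itemize}
\item[(1)] The mass of $q^*$ outside a ball of radius $\eta\ge C\sqrt{p/n}$ around the target is at most $e^{-cn\eta^2}$.
\item[(2)] Any given $k$-dimensional marginal is within squared TV distance $O_P(kp/n)$ of a normal law centered at the normalized score plus a deterministic shift. This gives $p^2/n$ for the whole vector, and for fixed $k$ it needs only $p=o(n)$.
\item[(3)] For all $p\le cn$, the marginal is within TV distance $k^{3/2}n^{-1/2}\log^Cn$ of a normal law with deterministic covariance and exactly Gaussian center. Up to logarithms, the condition $p^3=o(n)$ thus becomes $k^3=o(n)$.
\item[(4)] For log-concave models with prior precision of order $n$, a version of (3) holds at every fixed ratio $p/n$, including $p>n$.
\end{itemize}

The proofs use leave-one-out expansions in the manner of \citet{EK} and, as in \citet{Louart}, Stein's method. Controlling a normal approximation by the operator norm of a second derivative is the idea of second-order Poincar\'e inequalities \citep{Ch09}; our use of add-one differences follows \citet{LPS}. Here the objective need not involve a linear predictor or be globally concave, and it contains $p$ variational scales with a singular entropy term. The main technical step, Lemma \ref{lem:two}, bounds the operator norm of the interaction between two observations in this setting.

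Section \ref{sec:prelim} states the conditions. Section \ref{sec:local} studies the ELBO maximizer near the target, and Section \ref{sec:main} transfers the results to $q^*$. Section \ref{sec:gmm} treats Gaussian mixtures and Section \ref{sec:concl} concludes. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix or multilinear form. We write $\|\cdot\|_F$ for the Frobenius norm, $D^r$ for the $r$th derivative and $\circ$ for the entrywise product. Throughout, $n\ge6$ and $\gamma=\sqrt{p/n}$. Unless stated otherwise, the positive constants $c,C$ depend only on the constant $K$ in the conditions below.

For a random variable $X$ and a number $a>0$, we write $X=O_*(a)$ if
\[
(\E|X|^\nu)^{1/\nu}\le (C\nu)^Ca\quad\text{for all }\nu\ge2 .
\]
Then $|X|\le Ct^Ca$ with probability at least $1-e^{-t}$, for each $t\ge2$. We abbreviate $O_*(a\log^Cn)$ to $\tO(a)$.

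The letter $A$ always denotes a deterministic $k\times p$ matrix with orthonormal rows. Given the target $\theta^*$ and a distribution $q$ on $\R^p$, let $q_A$ be the law of $\sqrt nA(\theta-\theta^*)$ under $q$.

\subsection{The smoothed variational log-likelihood}
Let $w=(\mu,s)\in\R^{2p}$, $q_w=N(\mu,\diag(s_j^2))$ and $\xi\sim N(0,\Id_p)$. Optimizing out the law of one latent variable gives
\begin{align*}
\psi(w;x)&=\sup_{q(z)}\int q(z)\{\E_\xi\log p(x,z\mid\mu+s\circ\xi)-\log q(z)\}\,dz\\
&=\log\int\exp\{\E_\xi\log p(x,z\mid\mu+s\circ\xi)\}\,dz .
\end{align*}
Put $\Pi(w)=\E_\xi\log\pi(\mu+s\circ\xi)$. For $s>0$, the profiled ELBO is
\[
\ELBO(w)=\sum_{i=1}^n\psi(w;x_i)+\Pi(w)+\sum_{j=1}^p\log s_j+\frac p2\log(2\pi e).
\]
Both $\psi$ and $\Pi$ are even in each $s_j$. The usual variational log-likelihood is $M_n(\theta)=\sum_i m(\theta;x_i)$, where $m(\theta;x)=\psi(\theta,0;x)$.

Let $\theta^*$ satisfy $\E\nabla m(\theta^*;x)=0$; the model may be misspecified. Set $w^*=(\theta^*,0)$ and
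\[
V=-\E\nabla^2m(\theta^*;x),\qquad J=-\E\nabla_s^2\psi(w^*;x),\qquad
\Delta_n=\frac{V^{-1}\nabla M_n(\theta^*)}{\sqrt n},
\]
the last when $V$ is invertible. By evenness, $J$ is diagonal and $-\E\nabla^2\psi(w^*;x)$ is block diagonal with blocks $V$ and $J$. When derivatives can be taken under the integral sign,
\[
J_{jj}=-\E\int p(z\mid x,\theta^*)\,\partial_j^2\log p(x,z\mid\theta^*)\,dz .
\]
Thus $J$ is the diagonal of the complete-data information. Without latent variables, $J=\diag(V)$.

\begin{remark}\label{rem:counter}
The limiting covariance is $J^{-1}$, as \citet{HY} found in fixed dimension. Theorem 5(2) of \citet{YXW} has $\diag(V)^{-1}$ in its place, which fails in the following example. Take $p=1$, $z\sim N(\theta,1)$, $x\mid z\sim N(z,1)$ and $\pi=N(0,1)$. All Hessians are constant, so their conditions hold and their bound tends to zero. Here $\psi=-(x-\mu)^2/4-s^2/2$ up to a constant, and the optimal $ns^2$ is $n/(n+1)$. It tends to $J^{-1}=1$, whereas $V^{-1}=2$. The discrepancy arises in the proof of their Lemma 4, where the Hessian of $M_n$ is equated with the Hessian computed with $q(z)$ held fixed.
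\end{remark}

\subsection{Conditions}
Fix $K\ge1$. Let $\mathcal W$ be either $\R^{2p}$ or the closed ball of radius $1/K$ around $w^*$.
\begin{itemize}
\item[(C1)] There are a positive semidefinite matrix $S(x)$, with seminorm $\|u\|_x=(u^\top S(x)u)^{1/2}$, and a function $\kappa(x)$ such that $\E e^{\kappa(x)^2/K^2}\le2$ and $\E e^{\|u\|_x^2/K^2}\le2$ for all unit $u\in\R^{2p}$. The function $\psi(\cdot;x)$ is $C^5$ on $\mathcal W$, and for $w\in\mathcal W$ and $2\le r\le5$,
\[
|D\psi(w^*;x)[u]|\le\kappa(x)\|u\|_x,\qquad
|D^r\psi(w;x)[u_1,\dots,u_r]|\le K\prod_{i=1}^r\|u_i\|_x .
\]
\item[(C2)] $\Pi$ is $C^5$ on $\mathcal W$, $\|\nabla\Pi(w^*)\|\le Kp$, and $\|D^r\Pi\|\le Kp$ on $\mathcal W$ for $2\le r\le5$.
\item[(C3)] One of the following holds.
\begin{itemize}
\item[(a)] The eigenvalues of $V$, $J$ and $\Var\nabla m(\theta^*;x)$ are at least $1/K$, and $p\le c_0n$, where $c_0=c_0(K)>0$ is a sufficiently small constant.
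\item[(b)] $\mathcal W=\R^{2p}$, each $\psi(\cdot;x)$ is concave, $-\nabla^2\Pi\succeq(n/K)\Id$, and $p\le Kn$.
\end{itemize}
\end{itemize}

Condition (C1) allows the Hessian of one observation to have norm of order $p$. It asks for no independence between the coordinates of $x$, and the data may be discrete. Condition (C2) covers the flat prior and, when $\|\theta^*\|$ is bounded, the priors $N(0,\sigma^2\Id)$ with $\sigma^2\ge1/p$. Condition (C1) can often be read off from the complete-data likelihood.

\begin{proposition}\label{prop:prim}
Let $S_0(x)\succeq0$ satisfy $\E\exp(u^\top S_0(x)u/K^2)\le2$ for unit $u\in\R^p$. Suppose that $\log p(x,z\mid\cdot)$ is $C^5$ and that, for all $\theta$, $z$ and $1\le r\le5$,
\[
|D^r_\theta\log p(x,z\mid\theta)[u_1,\dots,u_r]|\le K\prod_i(u_i^\top S_0(x)u_i)^{1/2}.
\]
Then (C1) holds on $\R^{2p}$ with a constant depending only on $K$. If $z$ is Euclidean and $\log p(x,z\mid\theta)$ is concave in $(\theta,z)$, then $\psi(\cdot;x)$ is concave.
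\end{proposition}

For example, consider logistic regression with a standard normal random intercept, clusters of bounded size and sub-Gaussian covariate vectors $a_t$. The proposition applies with $S_0=\sum_ta_ta_t^\top$, summed over the cluster. With $\|\theta^*\|$ bounded and prior $N(0,\Id/p)$, Conditions (C1), (C2) and (C3b) hold whenever $p\asymp n$.

\section{The local VB solution and its theoretical properties}\label{sec:local}

Conditions (C1)--(C3) are in force throughout this section. We replace $S$ by $S+\Id$, which changes only constants.

\subsection{The local VB solution}
A \emph{sample} $I$ is a collection of between $n-3$ and $n$ independent observations from $P$. Define
\[
f(w;x)=-\psi(w;x)-\frac{\Pi(w)}n,\qquad
\cL_I(w)=\frac1n\sum_{i\in I}f(w;x_i),\qquad
G_I(w)=\cL_I(w)-\frac1n\sum_{j=1}^p\log s_j .
\]
For the full sample, $G_I=-\ELBO/n$ up to an additive constant.

\begin{lemma}\label{lem:reg}
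There are constants $r_0,C_1,C_2$, depending only on $K$, with $\gamma\le r_0/2$ and $\cB=\{w:\|w-w^*\|\le r_0\}\subset\mathcal W$, for which the following holds. Call $I$ \emph{regular} if
\begin{equation}\label{eq:reg}
\Big\|\frac1n\sum_{i\in I}S(x_i)\Big\|\le C_1,\qquad
\nabla^2\cL_I\succeq\frac{\Id}{4K}\ \text{ on }\cB,\qquad
C_2\{\|\nabla\cL_I(w^*)\|+\gamma\}\le\frac{r_0}2 .
\end{equation}
A sample is regular with probability at least $1-Ce^{-cn}$. In that case $G_I$ has a unique minimizer $w_I=(\mu_I,s_I)$ on $\cB\cap\{s>0\}$, and
\[
\nabla G_I(w_I)=0,\qquad \|w_I-w^*\|\le C_2\{\|\nabla\cL_I(w^*)\|+\gamma\},\qquad c\le ns_{I,j}^2\le C .
\]
\end{lemma}

For regular $I$ put $H_I=\nabla^2G_I(w_I)$. Otherwise put $H_I=\Id$ and $w_I=w^\circ$, where $w^\circ=(\theta^*,n^{-1/2}\mathbf 1)$. Write $\hat w=(\hat\mu,\hat s)$ for the value of $w_I$ on the full sample. We call $\hat q=q_{\hat w}$ the \emph{local VB solution}. With $\hat\lambda_j=1/(n\hat s_j^2)$, define the deterministic quantities
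\[
b_n=\sqrt n(\E\hat\mu-\theta^*),\qquad \Sigma_n=n\Var(\hat\mu),\qquad J_n=\diag(\E\hat\lambda_j).
\]

\subsection{The effect of one and two observations}

\begin{lemma}\label{lem:one}
Let $|I|\le n-1$ and let $x$ be a new observation. Put $w_x=w_{I+x}$, $a=w_x-w_I$ and $\tilde a=-n^{-1}H_I^{-1}\nabla f(w_x;x)$. Then:
\begin{itemize}
\item[(i)] $\|a\|=O_*(\gamma/\sqrt n)$, $\|a\|_x=O_*(\gamma^2)$ and $\|w_x-w^*\|_x=O_*(\gamma)$;
\item[(ii)] $\|a-\tilde a\|=O_*(\gamma/n)$;
\item[(iii)] $v^\top a=O_*(1/n)$ for every random unit vector $v$ such that $(I,v)$ is independent of $x$;
\item[(iv)] $\|a\|_{x_i}=O_*(n^{-1/2})$ for $i\in I$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:scale}
For each $j$, $\hat\lambda_j-\E\hat\lambda_j=O_*(n^{-1/2})$. Under (C3a), also $\hat\lambda_j-J_{jj}=O_*(\gamma)$.
\end{lemma}

\begin{lemma}\label{lem:two}
Let $|I|=n-2$, let $x,y$ be new observations, and fix a unit vector $\alpha\in\R^p$. Put
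\[
\mathcal K_I(x,y)=\alpha^\top(\mu_{I+x+y}-\mu_{I+x}-\mu_{I+y}+\mu_I).
\]
For given $I$, let $\|\mathcal K_I\|_\op$ be the norm of the integral operator on $L^2(P)$ with this kernel. Then
\[
\mathcal K_I(x,y)=\tO(n^{-3/2}),\qquad \|\mathcal K_I\|_\op=\tO(n^{-2}).
\]
\end{lemma}

\textit{Proof sketch of Lemma \ref{lem:two}.} We test the stationarity equation against a combination of three vectors of the form $H^{-1}(\alpha,0)$. Up to $\tO(n^{-2})$, the kernel becomes a sum of three inner products between a vector depending on $x$ and a vector depending on $y$. Each of these vectors is of order $1/n$ in every fixed direction.

\subsection{Non-asymptotic properties of the local VB solution}

\begin{theorem}\label{thm:score}
Under (C1), (C2) and (C3a), $\|b_n\|\le Cp/\sqrt n$, and for each unit $\alpha\in\R^p$,
\begin{equation}\label{eq:lin}
\alpha^\top\{\sqrt n(\hat\mu-\theta^*)-\Delta_n-b_n\}=O_*\big(\sqrt{p/n}\big).
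\end{equation}
For every $1\le k\le p$ and every $A$,
\[
\KL\big(\hat q_A\,\big\|\,N(A(\Delta_n+b_n),AJ^{-1}A^\top)\big)=O_*(kp/n).
\]
Moreover, $\|\Sigma_n-\Var\Delta_n\|+\|J_n-J\|\le C\sqrt{p/n}$ and $\Sigma_n\succeq c\,\Id$.
\end{theorem}

\textit{Proof sketch of Theorem \ref{thm:score}.} By Lemma \ref{lem:one}, removing one observation changes the left side of \eqref{eq:lin} by $O_*(\gamma/\sqrt n)$. A martingale inequality sums these changes, and Lemma \ref{lem:scale} handles the covariance.

When $p\asymp n$, the remainder in \eqref{eq:lin} can be as large as the linear term. Their sum is nevertheless nearly Gaussian.

\begin{theorem}\label{thm:prop}
Assume (C1)--(C3). For every $A$ there is a vector $Z\sim N(Ab_n,A\Sigma_nA^\top)$, defined on an extension of the probability space, such that
\[
\E\big\|\hat q_A-N(Z,AJ_n^{-1}A^\top)\big\|_\TV\le Ck^{3/2}n^{-\beta}\log^Cn .
\]
Here $\beta=1/2$ under (C3a), and also under (C3b) if $A\Sigma_nA^\top\succeq\Id/K$. In all cases one can take $\beta=1/6$.
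\end{theorem}

\textit{Proof sketch of Theorem \ref{thm:prop}.} Stein's method reduces the claim to the concentration of a conditional covariance. The Efron--Stein inequality bounds its variance by the operator norm in Lemma \ref{lem:two}.

\section{Non-asymptotic properties of the VB posterior}\label{sec:main}

It remains to show that the global maximizer is the local one. To allow label switching, let $\Gamma$ be a group of coordinate permutations such that $(\mu,s)\mapsto(g\mu,gs)$ preserves $\psi$ and $\Pi$ for $g\in\Gamma$. Put $\dist(\theta)=\min_{g\in\Gamma}\|\theta-g\theta^*\|$. Let $\omega\ge0$ be nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$. Define the event
\[
\Omega_\delta=\{M_n(\theta)-M_n(\theta^*)\le n\delta-n\,\omega(\dist(\theta))\ \text{ for all }\theta\in\R^p\}.
\]

\begin{lemma}\label{lem:global}
Assume (C1), (C2) and (C3a), and let $\pi$ be proper. There is $\delta=\delta(K,|\Gamma|,\omega)>0$ with the following property. Suppose that
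\begin{equation}\label{eq:mass}
p\le\delta n,\qquad \KL(N(\theta^*,\Id/n)\,\|\,\pi)\le\delta n .
\end{equation}
If $\Omega_\delta$ occurs and the full sample is regular, then the global ELBO maximizers are exactly the images of $\hat w$ under $\Gamma$.
\end{lemma}

Our identification condition is as follows.
\begin{itemize}
\item[(C4)] Either $\psi(\cdot;x)$ and $\Pi$ are concave on $\R^{2p}$, in which case we set $\varepsilon_n=0$; or the hypotheses of Lemma \ref{lem:global}, including \eqref{eq:mass}, hold and $\Omega_\delta$ has probability at least $1-\varepsilon_n$.
\end{itemize}

\begin{theorem}[Variational Bernstein--von Mises theorem]\label{thm:main}
Assume (C1)--(C4). There is an event $\mathcal E$ of probability at least $1-\varepsilon_n-Ce^{-cn}$ on which $q^*$ exists and, after relabeling by $\Gamma$, equals $\hat q$. For every $t\ge2$ and every $A$, the following hold.
\begin{itemize}
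\item[(1)] On $\mathcal E$, outside an event of probability $4e^{-t}$,
\[
q^*(\|\theta-\theta^*\|>\eta)\le e^{-cn\eta^2}\qquad\text{for all }\eta\ge C\sqrt{(p+t)/n}.
\]
\item[(2)] Under (C3a), on $\mathcal E$ and outside an event of probability $e^{-t}$,
\[
\big\|q_A^*-N(A(\Delta_n+b_n),AJ^{-1}A^\top)\big\|_\TV^2\le Ct^C\,\frac{kp}n .
\]
The shift $b_n$ may be omitted at the cost of adding $Cp^2/n$ to the bound.
\item[(3)] With $Z$ and $\beta$ as in Theorem \ref{thm:prop},
\[
\E\Big[1_{\mathcal E}\big\|q_A^*-N(Z,AJ_n^{-1}A^\top)\big\|_\TV\Big]\le Ck^{3/2}n^{-\beta}\log^Cn .
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:est}
Let (C1), (C2), (C3a) and (C4) hold along a sequence with $K$ fixed and $\varepsilon_n\to0$. Let $\hat\theta_n^*$ be the mean of $q^*$, labeled as above. For any unit vectors $\alpha=\alpha_n$,
\[
\frac{\sqrt n\,\alpha^\top(\hat\theta_n^*-\theta^*)-\alpha^\top b_n}{(\alpha^\top\Sigma_n\alpha)^{1/2}}\ \xrightarrow{\ d\ }\ N(0,1).
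\]
If $p=o(n)$, then $\Sigma_n$ can be replaced by $V^{-1}\Var\{\nabla m(\theta^*;x)\}V^{-1}$. If $p^2=o(n)$, then $b_n$ can also be replaced by $0$.
\end{corollary}

\begin{remark}[The order $kp/n$ is attained]
Let $x=(a,y)$ with $a\sim N(0,\Id_p)$, $z\mid a\sim N(a^\top\theta,1)$ and $y\mid z\sim N(z,1)$. Use a flat prior and data from the model. Up to a term free of $w$,
\[
\psi=-\tfrac14(y-a^\top\mu)^2-\tfrac12\textstyle\sum_ja_j^2s_j^2 .
\]
The conditions hold with $S=\diag(aa^\top,\diag(a_j^2))$, $V=\Id/2$ and $J=\Id$. The VB mean is the least squares estimator. With $W=n^{-1}\sum_i a_ia_i^\top$,
\[
\sqrt n(\hat\theta^*_n-\theta^*)-\Delta_n=(W^{-1}-\Id)\Delta_n .
\]
This vector has mean zero and covariance $2\E(W^{-1}-2\Id+W)=\frac{2(p+1)}{n-p-1}\Id$. Hence, for every deterministic $b$,
\[
\E\KL\big(q_A^*\,\|\,N(A(\Delta_n+b),\Id_k)\big)\ge\frac{k(p+1)}{n-p-1}.
\]
Irregular samples contribute a vanishing fraction of this lower bound, by Cauchy--Schwarz and the polynomial bounds on inverse Wishart moments. So the order of the KL bound in Theorem \ref{thm:score} cannot be lowered for any $k\le p$.
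\end{remark}

\begin{remark}[The shift is needed]
Take the $p$-dimensional version of the model in Remark \ref{rem:counter}, with $\|\theta^*\|=1$ and prior $N(0,\Id/p)$. Then $\hat\theta^*_n=n\bar x/(n+2p)$. Its rescaled bias in the direction $\theta^*$ has size $2p\sqrt n/(n+2p)$. Thus the bound on $\|b_n\|$ is attained, and $b_n$ cannot be omitted in general unless $p^2=o(n)$, even for $k=1$.
\end{remark}

\section{An application to multivariate Gaussian mixture models}\label{sec:gmm}

Consider the mixture studied by \citet{YXW}:
\[
z_i\sim\mathrm{Uniform}\{1,\dots,L\},\qquad x_i\mid z_i,\theta\sim N(\theta_{z_i},\Id_{p_0}),\qquad \theta\sim N(0,\sigma^2\Id_p),
\]
where $\theta=(\theta_1,\dots,\theta_L)$ and $p=Lp_0$. The data come from the model at $\theta^*$. For a fixed $R\ge1$, assume that $\|\theta_l^*\|\le R$ and $\|\theta^*_l-\theta^*_{l'}\|\ge1/R$ for $l\ne l'$. The components therefore overlap in every dimension. In this section constants depend on $L$ and $R$.

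\begin{proposition}\label{prop:gmm}
There is $c>0$ such that, if
\[
\sigma^2\ge1/p\qquad\text{and}\qquad p\log(2+n\sigma^2)\le cn,
\]
then (C1), (C2), (C3a) and (C4) hold, with $\Gamma$ the group of label permutations and $\varepsilon_n\le Ce^{-cn}$. Moreover, $J=\Id/L$, and each of the $L$ blocks of $b_n$ lies in the span of $\theta_1^*,\dots,\theta_L^*$.
\end{proposition}

Theorem \ref{thm:main} therefore applies to the global VB optimum. It does so for $p\log n\le cn$ when $\sigma^2=1$, and for $p\le cn$ when $\sigma^2=1/p$. Suppose in addition that every block of every row of $A$ is orthogonal to the true means. Then $Ab_n=0$ and the approximation is fully explicit:
\[
\big\|q_A^*-N(A\Delta_n,L\,\Id_k)\big\|_\TV^2=O_P(kp/n).
\]

\section{Conclusion}\label{sec:concl}

Low-dimensional marginals of the VB posterior obey a Bernstein--von Mises theorem up to proportional dimension. Centering at the score is valid when $p^2=o(n)$. For a fixed number of functionals, a deterministic shift extends this to $p=o(n)$. When $p\asymp n$, the center remains asymptotically Gaussian with covariance $\Sigma_n$.

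Our conditions are not implied by those of \citet{YXW}: we use five derivatives and curvature bounded away from zero. Without concavity, the ratio $p/n$ must be below a small constant. The quantities $b_n$ and $\Sigma_n$ are defined as moments, and we do not estimate them in the proportional regime. Doing so would turn Corollary \ref{cor:est} into a method for constructing confidence intervals there.

\appendix
\section*{Appendix}

We use the following rules without further comment.
\begin{itemize}
\item[(P1)] Bounds of type $O_*$ are preserved under products, fixed positive powers, averages and conditional expectations, by the H\"older, Minkowski and Jensen inequalities. A maximum of at most $Cn$ variables that are uniformly $O_*(a)$ is $\tO(a)$; to see this, use the moment of order $\nu+\log n$.
\item[(P2)] If $W\succeq0$ is independent of $x$, then $\tr(WS(x))\le O_*(1)\tr W$. This follows from (C1) by diagonalizing $W$. In particular, $\tr S(x)=O_*(p)$, and $\|v\|_x\le O_*(1)\|v\|$ if $v$ is independent of $x$. For arbitrary $v$ we have $\|v\|_x\le(\tr S(x))^{1/2}\|v\|$.
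\item[(P3)] Call an event \emph{negligible} if its probability is at most $C\exp(-n^c)$. Its indicator times an $O_*(n^C)$ variable is $O_*(n^{-10})$. All variables estimated below are $O_*(n^C)$. After Lemma \ref{lem:reg} we may therefore assume that the samples involved are regular. If $X=\tO(n^{-1/2})$, then $\{|X|>c\}$ is negligible.
\item[(P4)] Let $F$ be a function of $x_1,\dots,x_n$. Suppose that for each $i$ some $F^{(i)}$ not depending on $x_i$ satisfies $F-F^{(i)}=O_*(a)$. Then $F-\E F=O_*(a\sqrt n)$. Indeed, the Doob martingale differences $d_i$ are $O_*(a)$, and Burkholder's inequality gives $\|\sum_i d_i\|_{L^\nu}\le C\nu(\sum_i\|d_i\|_{L^\nu}^2)^{1/2}$.
\end{itemize}
Since $S\succeq\Id$ and $p\le Kn$, Conditions (C1) and (C2) give, on $\mathcal W$ and for $2\le r\le5$,
\begin{equation}\label{eq:f}
|D^rf(w;x)[u_1,\dots,u_r]|\le C\prod_i\|u_i\|_x,\qquad
|Df(w;x)[u]|\le C\{1+\kappa(x)+\|w-w^*\|_x\}\|u\|_x .
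\end{equation}

\section{Proof of Lemma \ref{lem:reg}}

For a unit vector $u$ and $T\subset I$, Markov's inequality shows that $\sum_{i\in T}\|u\|_{x_i}^2>Ct$ has probability at most $2^{|T|}e^{-t}$. Fix $0<\eta\le1$. Take a union bound over a $1/4$-net of the sphere, of size at most $9^{2p}$, and over the at most $(e/\eta)^{\eta n}$ sets with $|T|\le\eta n$. With probability at least $1-e^{-\eta n}$,
\begin{equation}\label{eq:subset}
\max_{|T|\le\eta n}\Big\|\frac1n\sum_{i\in T}S(x_i)\Big\|\le C\{\gamma^2+\eta\log(e/\eta)\}.
\end{equation}
The case $\eta=1$ fixes $C_1$.

For unit $u$, the variables $Df(w^*;x)[u]$ and $D^2f(w^*;x)[u,u]$ are sub-exponential by \eqref{eq:f}. Bernstein's inequality and the same net give, with probability at least $1-4e^{-t}$,
\begin{equation}\label{eq:bern}
\max_{r=1,2}\|D^r\cL_I(w^*)-\E D^r\cL_I(w^*)\|\le C\Big\{\sqrt{\frac{p+t}n}+\frac{p+t}n\Big\}.
\end{equation}
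By (C2) and evenness,
\begin{equation}\label{eq:means}
\|\E\nabla f(w^*;x)\|\le K\gamma^2,\qquad \|\E\nabla^2f(w^*;x)-\diag(V,J)\|\le K\gamma^2 .
\end{equation}

\textit{Step 1: consequences of regularity.} The function $G_I$ is strongly convex on $\cB\cap\{s>0\}$ and tends to infinity as any $s_j\to0$. It thus has a unique minimizer there. Strong convexity and \eqref{eq:f} give
\[
\|w_I-w^\circ\|\le4K\|\nabla G_I(w^\circ)\|\le 4K\{\|\nabla\cL_I(w^*)\|+C\gamma\}.
\]
As $\|w^\circ-w^*\|=\gamma$, this fixes a constant $C_2\ge1$ that does not depend on $r_0$. By \eqref{eq:reg}, the minimizer is interior and hence stationary.

Let $P_{j,\tau}$ be the linear map that multiplies the coordinate $s_j$ by $\tau\in[0,1]$. It fixes $w^*$ and maps $\cB$ into itself. Since $\partial_{s_j}\cL_I$ vanishes at $s_j=0$, stationarity in $s_j$ reads
\begin{equation}\label{eq:lambda}
\frac1{ns_{I,j}^2}=\Lambda_{I,j}(w_I),\qquad \Lambda_{I,j}(w)=\int_0^1(\partial_{s_j}^2\cL_I)(P_{j,\tau}w)\,d\tau .
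\end{equation}
The integrand lies in $[1/(4K),C]$, which bounds $ns_{I,j}^2$.

\textit{Step 2: probability of regularity.} Under (C3b), the Hessian bound always holds, because $|I|\ge n/2$. The last part of \eqref{eq:reg} follows from \eqref{eq:bern} with $t=n$ if $r_0$ is large.

Under (C3a), suppose the first part of \eqref{eq:reg} holds, and let $w\in\cB$. The set $T=\{i:\|w-w^*\|_{x_i}>\sqrt{r_0}\}$ has at most $C_1r_0n$ elements. Apply \eqref{eq:f} with $r=3$ outside $T$ and with $r=2$ on $T$. By \eqref{eq:subset} with $\eta=C_1r_0$,
\[
\sup_{w\in\cB}\|\nabla^2\cL_I(w)-\nabla^2\cL_I(w^*)\|\le C\{\sqrt{r_0}+\gamma^2+r_0\log(e/r_0)\}.
\]
Choose $r_0$ small. Then choose $c_0$ small, and take $t=cn$ in \eqref{eq:bern} with $c$ small. Together with \eqref{eq:means}, this gives \eqref{eq:reg}. \qed

\medskip
We record some consequences. By \eqref{eq:bern} and \eqref{eq:means}, $\|w_I-w^*\|=O_*(\gamma)$. Choose $c_1>0$ such that $\sqrt n\,s_{I,j}\ge2c_1$ always holds, and define the convex set
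\[
\cD=\{w\in\cB:\ \sqrt n\,s_j\ge c_1\text{ for all }j\}.
\]
We treat the $p$ entropy terms as extra observations. Let $l$ range over the disjoint union of $I$ and $\{1,\dots,p\}$. Set $N_l(v)=\|v\|_{x_l}$ for an observation and $N_l(v)=\sqrt n\,|v_{p+l}|$ for a coordinate. Put $[v]=\max_lN_l(v)$. For regular $I$ we have $n^{-1}\sum_lN_l(v)^2\le C\|v\|^2$. Hence, on $\cD$ and for $2\le r\le5$,
\begin{equation}\label{eq:G}
|D^rG_I(w)[v_1,\dots,v_r]|\le\frac Cn\sum_l\prod_{i=1}^rN_l(v_i)\le C\|v_1\|\|v_2\|\prod_{i=3}^r[v_i].
\end{equation}
Finally, if $\|v\|$ and $[v]$ are $\tO(n^{-1/2})$, then $w_I+v\in\cD$ outside a negligible event.

\section{Proof of Lemma \ref{lem:one}}

By (P2), $\|w_I-w^*\|_x=O_*(\gamma)$. So \eqref{eq:f} gives $\|\nabla f(w_I;x)\|=O_*(\sqrt p)$. Strong convexity of $G_{I+x}$ yields
\[
\|a\|\le4K\|\nabla G_{I+x}(w_I)\|=\frac{4K}n\|\nabla f(w_I;x)\|=O_*(\sqrt p/n).
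\]
Hence $\|a\|_x=O_*(p/n)$, and (i) follows.

By (i) and \eqref{eq:f}, there is $\zeta=O_*(1)$ with $|Df(w_x;x)[u]|\le\zeta\|u\|_x$ for all $u$. Thus $|v^\top\tilde a|\le\zeta\|H_I^{-1}v\|_x/n$ for all $v$. Let $W\succeq0$ be such that $(I,W)$ is independent of $x$. Diagonalizing $W$ and using (P2), we obtain
\begin{equation}\label{eq:quad}
\tilde a^\top W\tilde a\le\zeta^2n^{-2}\tr\big(H_I^{-1}WH_I^{-1}S(x)\big)\le O_*(n^{-2})\tr W .
\end{equation}
In particular, $\|\tilde a\|$ and $N_l(\tilde a)$ for an observation $l$ are $O_*(\sqrt p/n)$. For a coordinate, $N_l(\tilde a)=O_*(n^{-1/2})$. We may therefore assume that $w_I+\tilde a\in\cD$, and
\[
\frac1n\sum_lN_l(\tilde a)^4=O_*\Big(\frac{p^2}{n^4}+\frac p{n^3}\Big)=O_*(\gamma^2/n^2).
\]
Stationarity at $w_x$ says that $\nabla G_I(w_x)=H_I\tilde a$. Strong convexity, Taylor's formula, the first bound in \eqref{eq:G} and Cauchy--Schwarz give
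\[
\|a-\tilde a\|\le4K\|\nabla G_I(w_I+\tilde a)-H_I\tilde a\|\le C\Big(\frac1n\sum_lN_l(\tilde a)^4\Big)^{1/2}=O_*(\gamma/n).
\]
This is (ii). Part (iii) follows from (ii) and \eqref{eq:quad} with $W=vv^\top$. Part (iv) follows from the bound on $N_l(\tilde a)$ and from $\|a-\tilde a\|_{x_i}=O_*(\sqrt p\,\gamma/n)$. \qed

\medskip
Parts (iii) and (iv) together give $[a]=\tO(n^{-1/2})$.

\section{Proof of Lemma \ref{lem:scale}}

Let $e$ be the unit vector of the coordinate $s_j$. Write the full sample as $I+x$, and put $\Lambda=\Lambda_{I,j}$. By \eqref{eq:lambda} and \eqref{eq:f},
\[
\hat\lambda_j-\frac1{ns_{I,j}^2}=\Lambda(w_I+a)-\Lambda(w_I)+O_*(1/n).
\]
For every $v$,
\[
|D\Lambda(w_I)[v]|\le\sup_\tau\frac Cn\sum_{i\in I}\|e\|_{x_i}^2\|P_{j,\tau}v\|_{x_i}\le C\Big(\frac1n\sum_{i\in I}\|e\|_{x_i}^4\Big)^{1/2}\|v\| .
\]
So $\|\nabla\Lambda(w_I)\|=O_*(1)$. This gradient depends only on $I$, and Lemma \ref{lem:one}(iii) gives $D\Lambda(w_I)[a]=O_*(1/n)$. The Taylor remainder is at most
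\[
\frac Cn\sum_{i\in I}\|e\|_{x_i}^2\big(\|a\|_{x_i}+\|a\|\|e\|_{x_i}\big)^2=O_*(1/n)
\]
by parts (i) and (iv) of that lemma. Rule (P4) proves the first claim.

Now let $I$ be the full sample. The same Cauchy--Schwarz estimate gives
\[
|\hat\lambda_j-\partial_{s_j}^2\cL_I(w^*)|\le O_*(1)\|\hat w-w^*\|=O_*(\gamma).
\]
The second claim follows from \eqref{eq:bern} and \eqref{eq:means}. \qed

\section{Proof of Lemma \ref{lem:two}}

Put $\epsilon=n^{-1/2}$. In this proof, $X\lessapprox t$ means $X=\tO(t)$, and $X\approx Y$ means $X-Y=\tO(\epsilon^4)$. Subscripts $0,x,y,xy$ on $w$ and $H$ refer to the samples $I$, $I+x$, $I+y$, $I+x+y$. Write $G=G_I$, $f_x=f(\cdot;x)$, $\bar\alpha=(\alpha,0)$ and
\[
a=w_x-w_0,\qquad b=w_y-w_0,\qquad h=w_{xy}-w_0-a-b .
\]
Then $\mathcal K_I(x,y)=\bar\alpha^\top h$. By Lemma \ref{lem:one} and (P2),
\[
\|a\|,\ \|b\|,\ [a],\ [b],\ \|a\|_y,\ \|b\|_x\lessapprox\epsilon .
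\]
We may assume that $w_0+a+b\in\cD$. Define
\[
B_x=\tfrac1n\nabla^2f_x(w_x),\quad U_x=H_x-H_0,\quad u_0=H_0^{-1}\bar\alpha,\quad u_x=H_x^{-1}\bar\alpha,\quad v_x=u_x-u_0,
\]
and likewise for $y$. Our test vector is $u=u_0+v_x+v_y$, which satisfies $\|u\|\le C$.

\textit{Step 1: the test vector.} Since $U_x=\nabla^2G(w_x)-\nabla^2G(w_0)+B_x$, \eqref{eq:G} gives, for all $v,v'$,
\begin{equation}\label{eq:U}
|v^\top U_xv'|\le C[a]\|v\|\|v'\|+Cn^{-1}\|v\|_x\|v'\|_x .
\end{equation}
We have $v_x=-H_x^{-1}U_xu_0$ and $\|u_0\|_x=O_*(1)$. Hence $\|v_x\|\lessapprox\epsilon$. By (P2) it follows that
\[
\|v_x\|_x,\ [v_x],\ \|u_x\|_x\lessapprox1,\qquad \|v_x\|_y\lessapprox\epsilon .
\]
The argument for $\|u_x\|_x$ also applies with base sample $I\setminus\{i\}$ and new observation $x_i$. It gives $\|u_0\|_{x_i}\lessapprox1$ for each $i\in I$.

Next let $e$ be the unit vector of a coordinate $s_j$. Put $\tau=e^\top u_0$ and $u'=u_0-\tau e$. The entropy term has a diagonal Hessian, so
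\[
0=e^\top\bar\alpha=e^\top H_0u_0=\tau\,e^\top H_0e+D^2\cL_I(w_0)[e,u'].
\]
By evenness, $D^2\cL_I(w)[e,u']$ vanishes when $s_j=0$. Therefore
\[
|\tau|\le Cs_{I,j}\,\frac1n\sum_{i\in I}\|e\|_{x_i}^2\|u'\|_{x_i}=O_*(\epsilon).
\]
Thus $[u_0]\lessapprox1$, and altogether $[u],\|u\|_x,\|u\|_y\lessapprox1$.

\textit{Step 2: the size of $h$.} Let
\[
Q=\nabla G(w_0+a+b)-\nabla G(w_x)-\nabla G(w_y)+\nabla G(w_0).
\]
By \eqref{eq:G}, $\|Q\|\le C[a]\|b\|\lessapprox\epsilon^2$. Stationarity at $w_0$, $w_x$ and $w_y$ gives
\[
\nabla G_{I+x+y}(w_0+a+b)=Q+\frac{\nabla f_x(w_x+b)-\nabla f_x(w_x)}n+\frac{\nabla f_y(w_y+a)-\nabla f_y(w_y)}n .
\]
The second term has norm at most $Cn^{-1}(\tr S(x))^{1/2}\|b\|_x\lessapprox\epsilon^2$, and the third is similar. Strong convexity yields $\|h\|\lessapprox\epsilon^2$. Hence $\|h\|_x,\|h\|_y\lessapprox\epsilon$.

\textit{Step 3: linearization.} Stationarity at $w_{xy}$ reads
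\begin{align*}
0={}&Q+\{\nabla G(w_0+a+b+h)-\nabla G(w_0+a+b)\}\\
&+n^{-1}\{\nabla f_x(w_x+b+h)-\nabla f_x(w_x)\}+n^{-1}\{\nabla f_y(w_y+a+h)-\nabla f_y(w_y)\}.
\end{align*}
Take the inner product with $u$. By \eqref{eq:G} with $r=3$ and $r=4$, the first brace contributes
\[
u^\top\{\nabla^2G(w_x)+\nabla^2G(w_y)-\nabla^2G(w_0)\}h,
\]
with error at most $C[u]\|h\|^2+C\|h\|[a][b]\lessapprox\epsilon^4$. The term in $f_x$ contributes $u^\top B_x(b+h)$, with error at most $Cn^{-1}\|u\|_x\|b+h\|_x^2\lessapprox\epsilon^4$. The term in $f_y$ is symmetric. Therefore
\[
u^\top(H_x+H_y-H_0)h\approx-u^\top Q-u^\top B_xb-u^\top B_ya .
\]
Expanding the product gives the identity
\[
(H_x+H_y-H_0)u=\bar\alpha+U_xv_y+U_yv_x .
\]
By \eqref{eq:U}, $|h^\top U_xv_y|\le C[a]\|h\|\|v_y\|+Cn^{-1}\|h\|_x\|v_y\|_x\lessapprox\epsilon^4$. Also $u=u_x+v_y$, and $|v_y^\top B_xb|\le Cn^{-1}\|v_y\|_x\|b\|_x\lessapprox\epsilon^4$. The same bounds hold with $x$ and $y$ exchanged. Hence
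\begin{equation}\label{eq:h}
\bar\alpha^\top h\approx-u^\top Q-(B_xu_x)^\top b-(B_yu_y)^\top a .
\end{equation}

\textit{Step 4: the term $u^\top Q$.} Let $T_{\sigma\tau}=D^3G(w_0+\sigma a+\tau b)$. For every $v$,
\[
v^\top Q=\int_0^1\!\!\int_0^1T_{\sigma\tau}[v,a,b]\,d\sigma\,d\tau .
\]
By Lemma \ref{lem:one}(iii), a vector $g$ that depends only on $(I,x)$ and has $\|g\|\lessapprox\epsilon^2$ satisfies $g^\top b\approx0$. The symmetric statement holds for $(I,y)$ and $a$.

For $v=v_x$, \eqref{eq:G} gives
\[
|(T_{\sigma\tau}-T_{\sigma0})[v_x,a,b]|\le C\|v_x\|\|a\|[b]^2\lessapprox\epsilon^4 .
\]
The vector $T_{\sigma0}[v_x,a,\cdot]$ depends only on $(I,x)$ and has norm at most $C\|v_x\|[a]\lessapprox\epsilon^2$. Thus $v_x^\top Q\approx0$. Likewise $v_y^\top Q\approx0$.

For $v=u_0$, \eqref{eq:G} with $r=5$ gives
\[
|(T_{\sigma\tau}-T_{\sigma0}-T_{0\tau}+T_{00})[u_0,a,b]|\le C\|a\|[a][b]^2\lessapprox\epsilon^4 .
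\]
The vector $(T_{\sigma0}-T_{00})[u_0,a,\cdot]$ depends only on $(I,x)$ and has norm at most $C[a]^2\lessapprox\epsilon^2$. So $(T_{\sigma0}-T_{00})[u_0,a,b]\approx0$, and likewise for $T_{0\tau}-T_{00}$.

It follows that $u^\top Q\approx a^\top Tb$, where $T=T_{00}[u_0,\cdot,\cdot]$. This matrix depends only on $I$, and $\|T\|\le C[u_0]\lessapprox1$.

\textit{Step 5: conclusion.} With $g_x=B_xu_x$, \eqref{eq:h} becomes
\begin{equation}\label{eq:kernel}
\mathcal K_I(x,y)=-g_x^\top b-a^\top g_y-a^\top Tb+\tO(n^{-2}).
\end{equation}
For all $v$ we have $|v^\top g_x|\le Cn^{-1}\|u_x\|_x\|v\|_x$. In particular $\|g_x\|\lessapprox\epsilon$. By Lemma \ref{lem:one}(iii), each of the three main terms is $\tO(n^{-3/2})$. This is the first claim.

Let $\zeta(x)$ be either $a$ or $g_x$. For every unit vector $v$ depending only on $I$, we have $v^\top\zeta(x)=\tO(1/n)$. Choose $v$ to be a measurable top eigenvector of $\int\zeta\zeta^\top dP$. Rule (P1) gives $\|\int\zeta\zeta^\top dP\|=\tO(n^{-2})$. A kernel $\zeta_1(x)^\top M\zeta_2(y)$ has operator norm at most
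\[
\|M\|\,\Big\|\int\zeta_1\zeta_1^\top dP\Big\|^{1/2}\Big\|\int\zeta_2\zeta_2^\top dP\Big\|^{1/2}.
\]
So each main term in \eqref{eq:kernel} has operator norm $\tO(n^{-2})$. The operator norm of the remainder is at most its $L^2(P\otimes P)$ norm, which is $\tO(n^{-2})$ by (P1). \qed

\section{Proof of Theorem \ref{thm:score}}

Write the full sample as $I+x$ and use the notation of Lemma \ref{lem:one}. Put $\bar\alpha=(\alpha,0)$, $u^*=(V^{-1}\alpha,0)$ and $u_I=H_I^{-1}\bar\alpha$.

\textit{Step 1: the expansion \eqref{eq:lin}.} The entropy does not involve $\mu$, so $H_Iu^*=\nabla^2\cL_I(w_I)u^*$. By \eqref{eq:f} and Cauchy--Schwarz,
\[
\|H_Iu^*-\bar\alpha\|\le\|\nabla^2\cL_I(w^*)u^*-\bar\alpha\|+C\Big(\frac1n\sum_{i\in I}\|u^*\|_{x_i}^2\|w_I-w^*\|_{x_i}^2\Big)^{1/2}.
\]
The first term is $O_*(\gamma)$ by \eqref{eq:bern} and \eqref{eq:means}. The second is $O_*(\gamma)$ by Lemma \ref{lem:one}(i), applied to $I\setminus\{i\}$ and $x_i$. Hence $\|u_I-u^*\|=O_*(\gamma)$. Using Lemma \ref{lem:one}(ii), then (i) and (P2), and finally (C2), we find
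\begin{align*}
n\,\bar\alpha^\top a&=-Df(w_x;x)[u_I]+O_*(\gamma)\\
&=-Df(w^*;x)[u^*]+O_*(\gamma)=\alpha^\top V^{-1}\nabla m(\theta^*;x)+O_*(\gamma).
\end{align*}
Thus $\alpha^\top\{\sqrt n(\hat\mu-\theta^*)-\Delta_n\}$ differs by $O_*(\gamma/\sqrt n)$ from a function of $I$ alone. Its mean is $\alpha^\top b_n$, so (P4) gives \eqref{eq:lin}.

\textit{Step 2: the shift.} On a regular sample, $\sum_iDf(\hat w;x_i)[u^*]=0$. By exchangeability and (P3), $\E Df(w_x;x)[u^*]=O(n^{-10})$. By Taylor's formula, $Df(w_x;x)[u^*]$ differs from
\[
Df(w^*;x)[u^*]+D^2f(w^*;x)[u^*,w_I-w^*]
\]
by at most $C\|u^*\|_x(\|w_I-w^*\|_x^2+\|a\|_x)=O_*(\gamma^2)$. Take expectations, using \eqref{eq:means} and the independence of $w_I$ and $x$. This gives $|\bar\alpha^\top\E(w_I-w^*)|\le C\gamma^2$. Since $|\E\bar\alpha^\top a|\le C/n$, we get $|\alpha^\top b_n|\le Cp/\sqrt n$ for every unit $\alpha$.

\textit{Step 3: the divergence.} Let $D_1,D_2$ be diagonal with entries in $[c,C]$, and let $m_1,m_2\in\R^k$. The matrices $AD_iA^\top$ have eigenvalues in $[c,C]$. The formula for the divergence between normal laws gives
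\begin{align}
&\KL\big(N(m_1,AD_1A^\top)\,\|\,N(m_2,AD_2A^\top)\big)\le C\|m_1-m_2\|^2+C\|A(D_1-D_2)A^\top\|_F^2\notag\\
&\hspace{3cm}\le C\|m_1-m_2\|^2+C\sum_j(A^\top A)_{jj}(D_1-D_2)_{jj}^2 .\label{eq:gauss}
\end{align}
The weights $(A^\top A)_{jj}$ sum to $k$. Apply \eqref{eq:lin} to each row of $A$, and Lemma \ref{lem:scale} to $D_1=\diag(1/\hat\lambda_j)$ and $D_2=J^{-1}$. The result is $O_*(k\gamma^2)$.

Finally, $c\,\Id\preceq\Var\Delta_n\preceq C\,\Id$ by (C1) and (C3a). So \eqref{eq:lin} gives $\|\Sigma_n-\Var\Delta_n\|\le C\gamma$, and $\Sigma_n\succeq c\,\Id$ if $c_0$ is small. Lemma \ref{lem:scale} gives $\|J_n-J\|\le C\gamma$. \qed

\section{Proof of Theorem \ref{thm:prop}}

Let $F=\sqrt nA(\hat\mu-\E\hat\mu)$ and $\Sigma=A\Sigma_nA^\top$. Define $F^{(i)}$ from the sample without $x_i$, keeping the same centering constant. Write $\E_i$ for integration over $x_i$ alone, and $\E_{<i}$ for conditional expectation given $x_1,\dots,x_{i-1}$. Put
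\[
\delta_i=F-F^{(i)},\qquad d_i=\E_{<i+1}F-\E_{<i}F,\qquad T_i=\E_i(d_i\delta_i^\top).
\]
By Lemma \ref{lem:one}(iii), each coordinate of $\delta_i$ and $d_i$ is $O_*(n^{-1/2})$. Since $\E_id_i=0$, we have $\sum_i\E T_i=\sum_i\E(d_iF^\top)=\Sigma$.

\textit{Step 1: each entry of $T_i$ has variance at most $Cn^{-3}\log^Cn$.} Regard the coordinates of $\delta_i$ as functions of $x_i$. They are random elements of $L^2(P)$ determined by the other observations. An entry of $T_i$ then has the form
\[
Y=\langle\E_{<i}g,g'\rangle_{L^2(P)},
\]
where $g$ and $g'$ are two coordinates of $\delta_i$, centered in $x_i$.

Fix $l\ne i$. Removing $x_l$ gives
\[
g=g_l+\mathcal M(\cdot,x_l),\qquad g'=g_l'+\mathcal M'(\cdot,x_l),
\]
where $g_l,g_l'$ and the kernels $\mathcal M,\mathcal M'$ depend only on the remaining $n-2$ observations. The $L^2(P)$ norms of $g_l$ and $g_l'$ are $O_*(n^{-1/2})$ by Lemma \ref{lem:one}(iii). Each kernel is $\sqrt n$ times a kernel from Lemma \ref{lem:two}, centered in its first argument. Its values are therefore $\tO(n^{-1})$, and its operator norm is $\tO(n^{-3/2})$.

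The variable $Y_l=\langle\E_{<i}g_l,g_l'\rangle$ does not depend on $x_l$, and
\[
Y-Y_l=\langle\E_{<i}g_l,\mathcal M'(\cdot,x_l)\rangle+\langle\E_{<i}[\mathcal M(\cdot,x_l)],g_l'\rangle+\langle\E_{<i}[\mathcal M(\cdot,x_l)],\mathcal M'(\cdot,x_l)\rangle .
\]
As a function of $x_l$, the first term has $L^2(P)$ norm at most $\|\E_{<i}g_l\|\,\|\mathcal M'\|_\op=\tO(n^{-2})$.

For the second term, let $\overline{\mathcal M}=\E_{<i}\mathcal M$ as a kernel, so that $\|\overline{\mathcal M}\|_\op\le\E_{<i}\|\mathcal M\|_\op$. Then $\E_{<i}[\mathcal M(\cdot,x_l)]$ equals $\overline{\mathcal M}(\cdot,x_l)$ if $l<i$, and $\int\overline{\mathcal M}(\cdot,y)P(dy)$ if $l>i$. In both cases the second term has $L^2(P)$ norm in $x_l$ at most $\|\overline{\mathcal M}\|_\op\|g_l'\|=\tO(n^{-2})$.

The third term is $\tO(n^{-2})$ by Cauchy--Schwarz. The Efron--Stein inequality now gives
\[
\Var Y\le\sum_{l\ne i}\E(Y-Y_l)^2\le Cn^{-3}\log^Cn .
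\]
Summing over $i$ by the triangle inequality,
\begin{equation}\label{eq:T}
\E\Big\|\sum_iT_i-\Sigma\Big\|_F\le Ckn^{-1/2}\log^Cn .
\end{equation}

\textit{Step 2: Stein's identity.} Let $\varphi:\R^k\to\R$ be $C^3$, and put $\varphi_r=\sup\|D^r\varphi\|$. Because $\E_id_i=0$,
\[
\E F^\top\nabla\varphi(F)=\sum_i\E\,d_i^\top\{\nabla\varphi(F)-\nabla\varphi(F^{(i)})\}.
\]
The $i$th summand differs from $\E\tr\{T_i\nabla^2\varphi(F^{(i)})\}$ by at most $\varphi_3\E\|d_i\|\|\delta_i\|^2$. Replacing $F^{(i)}$ by $F$ in the Hessian costs at most $\varphi_3\E\{\|\delta_i\|\,\E_i(\|d_i\|\|\delta_i\|)\}$. Both errors are at most $C\varphi_3(k/n)^{3/2}$. Since $\|\nabla^2\varphi\|_F\le\sqrt k\,\varphi_2$, \eqref{eq:T} yields
\begin{equation}\label{eq:stein}
\big|\E\{F^\top\nabla\varphi(F)-\tr(\Sigma\nabla^2\varphi(F))\}\big|\le C(\varphi_2+\varphi_3)k^{3/2}n^{-1/2}\log^Cn .
\end{equation}

\textit{Step 3: smoothing.} This step is standard; compare \citet{FSX}. Let $Z_0\sim N(0,\Sigma)$ and let $\chi$ be $1$-Lipschitz. Let $\chi_\eta$ be its convolution with $N(0,\eta^2\Id_k)$, so that $|\chi-\chi_\eta|\le\eta\sqrt k$. The function
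\[
\varphi(v)=\int_0^\infty\big\{\E\chi_\eta\big(e^{-t}v+\sqrt{1-e^{-2t}}\,Z_0\big)-\E\chi_\eta(Z_0)\big\}\,dt
\]
solves $v^\top\nabla\varphi-\tr(\Sigma\nabla^2\varphi)=\chi_\eta-\E\chi_\eta(Z_0)$. By Gaussian integration by parts, convolving $\chi$ with a normal law of covariance at least $\tau^2\Id$ gives a function with $\|D^r\|\le C\tau^{1-r}$ for $r=2,3$. With $\lambda=\lambda_{\min}(\Sigma)$, it follows that
\[
\varphi_r\le C\int_0^\infty e^{-rt}\{(1-e^{-2t})\lambda+\eta^2\}^{-(r-1)/2}\,dt .
\]
If $\lambda\ge c$, take $\eta=1/n$, so that $\varphi_2+\varphi_3\le C\log n$. This case includes (C3a), by Theorem \ref{thm:score}. Otherwise take $\eta=n^{-1/6}$, so that $\varphi_2+\varphi_3\le Cn^{1/3}$. By \eqref{eq:stein},
\[
|\E\chi(F)-\E\chi(Z_0)|\le Ck^{3/2}n^{-\beta}\log^Cn .
\]
By Kantorovich duality, $Z_0$ can be realized on an extension of the probability space so that
\begin{equation}\label{eq:W1}
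\E\|F-Z_0\|\le Ck^{3/2}n^{-\beta}\log^Cn .
\end{equation}

Set $Z=Ab_n+Z_0$. We have $\hat q_A=N(Ab_n+F,A\diag(1/\hat\lambda_j)A^\top)$. By Pinsker's inequality, \eqref{eq:gauss} and Lemma \ref{lem:scale}, the TV distance in the theorem is at most $C\|F-Z_0\|+O_*(\sqrt{k/n})$. Taking expectations completes the proof. \qed

\section{Proof of Lemma \ref{lem:global}}

We have $\ELBO(w)=\sum_i\psi(w;x_i)-\KL(q_w\|\pi)$. Since $\nabla_s\psi(w^*;x)=0$, regularity and \eqref{eq:mass} give
\[
\ELBO(w^\circ)\ge M_n(\theta^*)-Cp-\delta n .
\]
Moving the supremum over $q(z)$ inside the expectation gives $\psi(w;x)\le\int m(\theta;x)\,q_w(d\theta)$. Hence, on $\Omega_\delta$, every $w$ with $\ELBO(w)\ge\ELBO(w^\circ)$ satisfies
\[
\int\omega(\dist(\theta))\,q_w(d\theta)\le C\delta .
\]
Fix $\rho>0$ and take $\delta\le\omega(\rho)/(2C)$. Then $q_w(\dist(\theta)\le\rho)\ge1/2$. After relabeling $w$, we have $q_w(\|\theta-\theta^*\|\le\rho)\ge1/(2|\Gamma|)$. Therefore
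\[
\prod_j\Big(1+\frac{s_j^2}{\rho^2}\Big)^{-1/2}\exp\Big\{-\sum_j\frac{(\mu_j-\theta_j^*)^2}{2(\rho^2+s_j^2)}\Big\}
=\int e^{-\|\theta-\theta^*\|^2/(2\rho^2)}q_w(d\theta)\ge\frac{e^{-1/2}}{2|\Gamma|}.
\]
The product and the exponential on the left are each at most one. With $C_\Gamma=4e|\Gamma|^2$, this gives first $\rho^2+\|s\|^2\le C_\Gamma\rho^2$, and then $\|\mu-\theta^*\|^2\le C_\Gamma\rho^2\log C_\Gamma$. Choose $\rho$ so that these bounds imply $w\in\cB$. On $\cB$, which contains $w^\circ$, the unique maximizer is $\hat w$. The claim follows. \qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:est}}

In the concave case of (C4), let $\mathcal E$ be the event that the full sample is regular. The strict local maximizer $\hat w$ is then the unique global one. In the other case, intersect this event with $\Omega_\delta$ and use Lemma \ref{lem:global}.

Lemma \ref{lem:reg}, \eqref{eq:bern}, \eqref{eq:means} and the bound $\|\hat\mu-\theta^*\|\le r_0/2$ give $\|\hat\mu-\theta^*\|\le C\sqrt{(p+t)/n}$ with probability at least $1-4e^{-t}$. Since $\hat s_j^2\le C/n$, Gaussian concentration gives $\hat q(\|\theta-\hat\mu\|>C\gamma+v)\le e^{-cnv^2}$ for all $v>0$. This proves (1).

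Part (2) follows from Theorem \ref{thm:score} and Pinsker's inequality. Omitting $b_n$ adds at most $C\|b_n\|^2\le Cp^2/n$ in \eqref{eq:gauss}. Part (3) is Theorem \ref{thm:prop}.

The corollary follows from \eqref{eq:W1} with $k=1$, together with the bounds on $b_n$ and $\Sigma_n$ in Theorem \ref{thm:score}. \qed

\section{Proof of Proposition \ref{prop:prim}}

Take $S=\diag(S_0,\diag(S_0))$. For a unit vector $(u,v)$, the form
\[
\|(u,v)\|_x^2=u^\top S_0u+\sum_jv_j^2(S_0)_{jj}
\]
is a convex combination of values of $S_0$ on unit vectors. The moment condition follows from Jensen's inequality.

This form also equals $\E_\xi(u+v\circ\xi)^\top S_0(u+v\circ\xi)$. Let $\bar\ell(w;z)=\E_\xi\log p(x,z\mid\mu+s\circ\xi)$. By H\"older's inequality and the equivalence of Gaussian moments, its derivatives of orders $1\le r\le5$ are bounded by $C\prod_i\|(u_i,v_i)\|_x$, uniformly in $z$. We may thus differentiate $\psi=\log\int e^{\bar\ell}dz$ under the integral. Each derivative is a finite sum of products of expectations, under the density proportional to $e^{\bar\ell}$, of products of derivatives of $\bar\ell$. Every direction appears exactly once in each term. This gives (C1) with $\kappa$ constant.

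If $\log p(x,z\mid\theta)$ is jointly concave, then so is $\bar\ell$ in $(w,z)$. Pr\'ekopa's theorem, that marginals of log-concave functions are log-concave, shows that $\psi$ is concave. \qed

\section{Proof of Proposition \ref{prop:gmm}}

\textit{Step 1: smoothness and the prior.} Up to a constant,
\[
\psi(w;x)=\log\sum_{l=1}^L\exp\big\{-\tfrac12\|x-\mu_l\|^2-\tfrac12\|s_l\|^2\big\}.
\]
Take $\|(u,v)\|_x^2=\|u\|^2+\|v\|^2+\sum_l(u_l^\top x)^2$. The moment condition holds because $x$ is sub-Gaussian. On the unit ball around $w^*$, the first two derivatives of each exponent are bounded by $C$ times the product of these norms, and higher derivatives vanish. The log-sum-exp function has bounded derivatives of orders one to five. The chain rule gives (C1).

Up to a constant, $\Pi(w)=-\|w\|^2/(2\sigma^2)$, so (C2) holds. Also
\[
\KL(N(\theta^*,\Id/n)\|\pi)=\frac12\Big\{p\log(n\sigma^2)-p+\frac p{n\sigma^2}+\frac{\|\theta^*\|^2}{\sigma^2}\Big\}\le Cp\log(2+n\sigma^2).
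\]
This gives \eqref{eq:mass} when $c$ is small.

\textit{Step 2: curvature.} Let $\varpi_l(x)$ be the conditional probability of $z=l$ under $\theta^*$. The second derivative of $\psi$ at $w^*$ in any coordinate of $s_l$ is $-\varpi_l(x)$. Hence $J=\Id/L$. The model is correctly specified, so $V=\Var\nabla m(\theta^*;x)$ and
\[
u^\top Vu=\E\Big\{\sum_l\varpi_l(x)\,u_l^\top(x-\theta_l^*)\Big\}^2 .
\]
This depends only on the Gram matrix of the $2L$ vectors $u_l,\theta_l^*$, so it can be evaluated in $\R^{2L}$. There it is continuous in $(u,\theta^*)$. It vanishes only if $\sum_lu_l^\top(x-\theta_l^*)e^{-\|x-\theta^*_l\|^2/2}\equiv0$. That forces $u=0$, since distinct exponentials are linearly independent over the polynomials. Compactness gives $V\succeq c\,\Id$, and (C3a) follows.

\textit{Step 3: the function $\omega$.} Let $p_\theta$ be the mixture density, and put $h(\theta,\theta')=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_{L^2}$. Define $\omega(t)$ as the infimum of $h^2(\theta,\theta^*)$ over all dimensions, all admissible $\theta^*$ and all $\theta$ with $\dist(\theta)\ge t$. Again it suffices to work in $\R^{2L}$.

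Suppose $h(\theta,\theta^*)\to0$ along a sequence, and pass to a subsequence on which $\theta^*$ converges. Dividing characteristic functions by the Gaussian factor shows that $L^{-1}\sum_l\delta_{\theta_l}$ converges weakly to the limit of $L^{-1}\sum_l\delta_{\theta_l^*}$. Hence $\dist(\theta)\to0$. So $\omega(t)>0$ for $t>0$.

\textit{Step 4: the event $\Omega_\delta$.} Let $\phi$ be the standard normal density. Write $p_\theta=\phi\,L^{-1}\sum_le^{g_l}$, where $g_l(x)=\theta_l^\top x-\|\theta_l\|^2/2$. Fix a large $R_1$ and a small $\rho>0$. Call $l$ \emph{far} if $\|\theta_l\|>R_1$. Define $\tilde p_\theta$ by replacing $g_l$ with $-R_1^2/4$ for each far $l$.

For far $l$, put $e_l=\theta_l/\|\theta_l\|$. Then
\[
g_l(x)+\frac{R_1^2}4\le\|\theta_l\|e_l^\top x-\frac{\|\theta_l\|^2}4\le(e_l^\top x)^2\,1\{e_l^\top x>R_1/4\}.
\]
So $\log(p_\theta/\tilde p_\theta)$ is at most the sum of the right side over far $l$. On a regular sample, for every unit vector $e$, at most $Cn/R_1^2$ observations have $e^\top x_i>R_1/4$. By \eqref{eq:subset}, outside an event of exponentially small probability,
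\begin{equation}\label{eq:far}
\sup_\theta\frac1n\sum_i\log\frac{p_\theta}{\tilde p_\theta}(x_i)\le C\{\gamma^2+R_1^{-2}\log R_1\}.
\end{equation}

Obtain $\theta'$ from $\theta$ by moving each component that is not far to a nearest point of a $\rho$-net of the ball of radius $R_1$. On a regular sample,
\begin{equation}\label{eq:net}
\frac1n\sum_i\Big|\log\frac{\tilde p_\theta}{\tilde p_{\theta'}}(x_i)\Big|\le\sum_l\Big\{\frac1n\sum_i|(\theta_l-\theta_l')^\top x_i|+R_1\rho\Big\}\le CR_1\rho .
\end{equation}
There are at most $(4R_1/\rho)^p$ distinct functions $\tilde p_{\theta'}$. Apply Markov's inequality to $\prod_i(\tilde p_{\theta'}/p_{\theta^*})^{1/2}(x_i)$ and take a union bound. With probability at least $1-e^{-\rho n}$, all of these functions satisfy
\begin{equation}\label{eq:markov}
\frac1n\sum_i\log\frac{\tilde p_{\theta'}}{p_{\theta^*}}(x_i)\le2\log\int\sqrt{\tilde p_{\theta'}p_{\theta^*}}+2\rho+2\gamma^2\log\frac{4R_1}\rho .
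\end{equation}
We have $\tilde p_{\theta'}\le p_{\theta'}+e^{-R_1^2/4}\phi$. Convexity of the squared Hellinger distance gives $h(\theta,\theta')\le\rho$. Therefore
\[
2\log\int\sqrt{\tilde p_{\theta'}p_{\theta^*}}\le-h^2(\theta,\theta^*)+2\rho+2e^{-R_1^2/8}.
\]
Add \eqref{eq:far}, \eqref{eq:net} and \eqref{eq:markov}. Choose $R_1$ large, then $\rho$ small, and then $c$ small, so that the error terms total at most $\delta$. Thus $\Omega_\delta$ has probability at least $1-Ce^{-cn}$, and (C4) holds.

\textit{Step 5: the shift.} Let $O$ be an orthogonal map of $\R^{p_0}$ that fixes every $\theta_l^*$. Apply $O$ to all $x_i$ and all $\mu_l$, leaving $s$ unchanged. This preserves $P$, $f$, $w^*$, $w^\circ$ and regularity. Each block of $b_n$ is therefore fixed by every such $O$, and so lies in the span of the true means. \qed

\end{document}
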